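# How Fast Does a Cognitive Hierarchy Reach Nash Equilibrium in Crowdsourcing? Exponential Rates and a Slow Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuum of workers who select crowdsourcing tasks with equally shared rewards. Shao, Cheung, and Huang proved that the Poisson *cognitive hierarchy equilibrium* converges to the *Nash equilibrium* as the average cognitive level $\tau$ grows, provided that the workers are homogeneous and all participate at the Nash equilibrium. Their proof bounds the gap by $O(\tau^{-1/2})$. We show that the gap is typically exponentially small. First, for homogeneous workers with full or partial participation, it is $O(\tau^{-1/2}e^{-I(p)\tau})$, where $p$ is the smallest positive equilibrium share of an option and $I$ is explicit. For every number of tasks and almost every feasible $p$, some instance attains this exponent along integer $\tau$. Next, for finitely many worker types with their own costs and eligible tasks, the gap is always $O(\tau^{-1/2})$. It is exponentially small under strict complementarity, which holds for almost all rewards. Finally, with two quality types, consider the designs in which all tasks give the same equilibrium payoff, the high requirement tasks exactly absorb the high quality workers, and the low quality workers use at least two options. For almost every such design, the gap is $\Theta(\tau^{-1/2})$. The requester's optimal design for fully rational workers can be of this slow kind.

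## I. Introduction

### A. Motivations

Incentive mechanisms for crowdsourcing are usually designed for *fully rational* (FR) workers, whose task selections form a Nash equilibrium (NE). The *cognitive hierarchy* (CH) theory [2] offers a *bounded rational* (BR) alternative. Workers have Poisson distributed reasoning levels with mean $\tau$, and each worker best responds to the levels below his own. The resulting outcome is the cognitive hierarchy equilibrium (CHE).

Shao, Cheung, and Huang [1] brought this theory to multimedia crowdsourcing. Their Theorem 1 states that the CHE converges to the NE as $\tau\to\infty$ if the workers are homogeneous and all participate at the NE. With $N$ workers and $M$ tasks, their proof bounds the gap by $MN$ times the largest Poisson probability, which is of order $\tau^{-1/2}$. For partial participation and for heterogeneous workers, they support convergence only by simulations.

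Such a bound charges the outcome with the overshoot of the most populous level. It ignores the later levels, which can repair that overshoot. This leads to three questions:

- How small is the gap once these repairs are taken into account?
- Does the answer survive partial participation and heterogeneous workers?
- Are there designs under which the repairs fail?

### B. Contributions

- *An explicit exponential rate for homogeneous workers.* With full or partial participation, the gap is at most $4MN\tau^{-1/2}e^{-I(p)\tau}$ for every $\tau>0$ (Theorem 1).
- *Optimality of the exponent.* For almost every $p$, the exponent along integer $\tau$ equals $I(p)$ if two options are in use, or if the options in use other than a smallest one are identical tasks (Theorem 2).
- *Exponential convergence for heterogeneous workers.* For finitely many types, the gap decays exponentially under strict complementarity, and hence for almost all rewards (Theorem 3). Without this condition it is still $O(\tau^{-1/2})$ (Proposition 1), which settles both cases left open in [1].
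- *A slow boundary.* For two quality types, the gap is $\Theta(\tau^{-1/2})$ at almost every point of an explicit family of designs that violate strict complementarity (Theorem 4).

Section II reviews related work, and Section III describes the model. Section IV states the results, Section V applies them to the requester, and Section VI concludes. The proofs are in the Appendix.

## II. Literature Review

Camerer *et al.* [2] introduce the Poisson CH model and observe that the levels act as if sequentially in entry games. The convergence proof of [1] builds on this effect. Lin [3] proves convergence as $\tau\to\infty$ in dirty faces games. Ebrahimi *et al.* [4] study the limits of network-biased CH beliefs as the individual level grows.

In our game, the CH recursion is a Frank–Wolfe iteration with Poisson averaging weights. Boundedness of such greedy recursions goes back to the perceptron cycling theorem [5] and to invariant sets for error diffusion [6]. The closest general results are due to Harks [7], [8]. His weighted cycling theorem bounds the state by the initial norm, the largest weight, and the score error, and he applies it to Frank–Wolfe for nonlinear variational inequalities on polytopes. Proposition 1 is a bound of this kind, and we do not claim its principle as new. We prove it directly for our unbounded payoffs, with an explicit constant. For Poisson weights, a bound by the largest weight stops at order $\tau^{-1/2}$. Theorems 1 and 3 go exponentially below it, and Theorems 2 and 4 give lower bounds.

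Several of our tools have known origins. The comparison of a term with the tail of its series is the mechanism of Kakeya's theorem on subsums [9]. The drift inequality in Theorem 3 is the interior-point argument from herding [10]. Related face conditions give accelerated polynomial rates for Frank–Wolfe with steps of order $1/k$ [11]. The interval counting in Theorem 2 adapts the growth lemma technique from dynamical systems [12]. Bettin *et al.* [13] obtain almost-everywhere rates for a different greedy series, the signed harmonic sum.

To our knowledge, neither exponential convergence in $\tau$ nor the lower bounds below were previously known for this model.

## III. System Model

### A. Crowdsourcing Setting

The requester posts tasks $\mathcal M=\{1,\dots,M\}$ with rewards $R_m>0$. A worker's *options* belong to $\mathcal O=\{0\}\cup\mathcal M$, where $0$ means not participating. As in [1], workers are non-atomic.

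There are finitely many types. Type $i$ has mass $N_i>0$, a nonempty set $\mathcal E_i\subseteq\mathcal M$ of eligible tasks, and costs $c_{i,m}\ge0$. Every task is eligible for some type, and $N=\sum_iN_i$. A *load vector* $x\in\mathbb R^{\mathcal O}$ lists the mass selecting each option. For any vector $z$, we write $z_S=\sum_{m\in S}z_m$. A type-$i$ worker receives $R_m/x_m-c_{i,m}$ from task $m\in\mathcal E_i$, and $0$ from option $0$.

The *homogeneous model* has one type. The *two-type model* of [1] has common costs $c_m$ and a partition $\mathcal M=\mathcal M_H\cup\mathcal M_L$. The high quality type $H$ is eligible for all tasks, and the low quality type $L$ only for $\mathcal M_L$.

### B. Fully Rational Model

Let $y_{i,m}$ be the mass of type $i$ on option $m$. The NE conditions are the optimality conditions for maximizing the concave function
$$\sum_{m\in\mathcal M}R_m\ln x_m-\sum_i\sum_{m\in\mathcal E_i}c_{i,m}y_{i,m}.$$
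Hence an NE exists, its load vector $x^*$ is unique, and $x_m^*>0$ for every task. Let $\lambda_i\ge0$ be the equilibrium payoff of type $i$, and let $B_i\subseteq\mathcal E_i\cup\{0\}$ be the set of options that attain it.

### C. Bounded Rational Model

Let
$$f(k)=e^{-\tau}\frac{\tau^k}{k!},\qquad F(k)=\sum_{j\le k}f(j),\qquad T(k)=\sum_{j\ge k}f(j).$$
Every type has level distribution $f$. Let $a(k)$ be the load vector that would result if everyone behaved like level $k$. The behavior follows [1]. Level 0 selects an eligible task uniformly. Level $k+1$ best responds to
$$x(k)=\frac1{F(k)}\sum_{j\le k}f(j)a(j).$$
A type participates if its best task has nonnegative payoff, and it then splits equally among its best tasks. The CHE and its *gap* are
$$x^{CHE}=\sum_{j\ge0}f(j)a(j),\qquad \Delta(\tau)=\max_{m\in\mathcal M}\left|x^{CHE}_m-x_m^*\right|.$$

We track the *discrepancy*
$$D(k)=\sum_{j\le k}f(j)\left(a(j)-x^*\right)=F(k)\left(x(k)-x^*\right),$$
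so that $D_{\mathcal O}(k)=0$ and $D(\infty)=x^{CHE}-x^*$. We also define the *payoff shifts*
$$g_0(k)=0,\qquad g_m(k)=\frac{R_m}{x_m(k)}-\frac{R_m}{x_m^*}\quad(m\in\mathcal M).$$
They are finite because level 0 loads every task. A level-$(k+1)$ worker of type $i$ expects $\lambda_i+g_m(k)$ from $m\in B_i$, and less than $\lambda_i+g_m(k)$ from any other available option $m$.

## IV. How Fast Does the BR Model Approach the FR Model?

### A. Homogeneous Workers

Let $\mathcal A=\{m\in\mathcal O:x_m^*>0\}$ be the set of options in use, and let $p=\min_{m\in\mathcal A}x_m^*/N$. If $|\mathcal A|\ge2$, then $p\le1/2$. Define
$$\Lambda(t)=t\ln t-t+1,\qquad I(p)=\Lambda\Big(\frac1{1-p}\Big)=\frac{-\ln(1-p)-p}{1-p}>0.$$

**Theorem 1.** *Consider the homogeneous model. If $|\mathcal A|=1$, then $\Delta(\tau)=0$. Otherwise, for every $\tau>0$,*
$$\Delta(\tau)\le4MN\,\tau^{-1/2}e^{-I(p)\tau}.$$

Theorem 1 removes the full participation assumption of [1, Theorem 1] and gains an exponential factor. An overshoot by level $k$ is permanent only if $f(k)$ exceeds a fraction $p$ of the remaining mass $T(k)$. This first happens near $k=\tau/(1-p)$, where the levels are exponentially rare. The proof is in Appendix B.

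**Theorem 2.** *There is a Lebesgue null set $\mathcal Z\subset(0,1/2]$ with the following property. Consider the homogeneous model with $|\mathcal A|\ge2$ and $p\notin\mathcal Z$. Suppose that removing an option of share $p$ from $\mathcal A$ leaves either a single option, or tasks with identical rewards and costs. Then*
$$\lim_{\tau\to\infty,\ \tau\in\mathbb N}\frac1\tau\ln\Delta(\tau)=-I(p).$$

For every $M\ge2$ and $p\le1/M$, such an instance exists: one task has share $p$, and $M-1$ identical tasks share the rest. For $M=1$, every instance with partial participation has the required form. Hence, for each $M$ and almost every feasible $p$, the exponent in Theorem 1 cannot be increased. The proof is in Appendix C.

For example, $I(1/2)\approx0.386$, $I(1/4)\approx0.050$, and $I(1/10)\approx0.006$. When some option has a small share, the exponential factor therefore matters only for large $\tau$.

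### B. Heterogeneous Workers

We start with a bound that holds for every instance. Let
$$L=2N\max_{m,l\in\mathcal M}\frac{R_l\,x_m^*}{R_m\,(x_l^*)^2},\qquad C_0=N(3L)^{M-1}.$$

**Proposition 1.** *For any finite set of types, every task $m$ and level $k$ satisfy $|D_m(k)|\le C_0\max_{j\le k}f(j)$. In particular, $\Delta(\tau)\le C_0\tau^{-1/2}$.*

Thus the CHE always converges to the NE, including in the two cases that [1] examines numerically. The proof is in Appendix D. Faster convergence comes from the following strict complementarity condition.

**Definition 1.** An instance is *regular* if it has an NE with $y_{i,m}>0$ for every type $i$ and every $m\in B_i$.

**Theorem 3.** *Consider any finite set of types.*

*(a) If the instance is regular, then there are $C,b>0$, depending on the instance, such that $\Delta(\tau)\le Ce^{-b\tau}$ for all $\tau>0$.*

*(b) For any fixed masses, eligible sets, and costs, the instance is regular for Lebesgue almost every $R\in(0,\infty)^M$.*

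The proof is in Appendix E. Regularity is easy to check in the two-type model with $\mathcal M_H,\mathcal M_L\ne\emptyset$. Here $B_L=\mathcal M_L$, together with option $0$ if $\lambda_L=0$. Also, $B_H=\mathcal M_H$ if $\lambda_H>\lambda_L$, and $B_H=\mathcal M_H\cup B_L$ if $\lambda_H=\lambda_L$. In the latter case, the loads on $B_L$ can be shared proportionally between the type-$L$ workers and the $N_H-x^*_{\mathcal M_H}$ spare type-$H$ workers. So regularity fails exactly when one of the following holds:

1. $\lambda_H=\lambda_L$ and $x^*_{\mathcal M_H}=N_H$;
2. $\lambda_L=0$ and $x_0^*=0$.

We now examine the first boundary. Fix $N_H,N_L$, nonempty sets $\mathcal M_H,\mathcal M_L$, the costs, and $\lambda\ge0$ with $c_m+\lambda>0$ for all tasks. Let $\mathcal A_H=\mathcal M_H$, and take either

- $\mathcal A_L=\mathcal M_L\cup\{0\}$ with $\lambda=0$, or
- $\mathcal A_L=\mathcal M_L$ with $|\mathcal M_L|\ge2$.

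Let $\mathcal X$ be the set of vectors $x$ that are positive on $\mathcal A_H\cup\mathcal A_L$, vanish elsewhere, and satisfy $x_{\mathcal A_i}=N_i$ for $i=H,L$. It is a product of two open simplices. The rewards $R_m=(c_m+\lambda)x_m$ implement $x^*=x$.

**Theorem 4.** *For almost every $x\in\mathcal X$, these rewards give $\Delta(\tau)=\Theta(\tau^{-1/2})$ as $\tau\to\infty$. If $0\in\mathcal A_L$, then the shortfall $N_H-x^{CHE}_{\mathcal M_H}$ is also $\Theta(\tau^{-1/2})$. If $M=2$, both conclusions hold whenever the load of the low requirement task is an irrational multiple of $N_L$.*

Theorem 4 shows that the order in Proposition 1 is optimal, and that regularity cannot be dropped from Theorem 3(a). On this boundary, a fluctuation in the low requirement tasks lures away high quality workers of a populous level. Later levels cannot repair the loss, because there are no spare high quality workers. The proof is in Appendix F.

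## V. Implications for the Requester

By [1, Proposition 2], a requester who optimizes for FR workers in the two-type model pays $R_m=c_mx_m^*$, so that $\lambda_H=\lambda_L=0$. Suppose that her design uses tasks of both requirements, exhausts the high quality workers, and leaves some low quality workers out. It then has the form considered in Theorem 4.

For a concrete case, take the revenues $u_m\ln(1+Q_mx_m)$ used in [1], where $Q_m\in\{q_L,q_H\}$ is the quality requirement. Let
$$M=2,\quad c=(1,1),\quad u=(100,\,1+\sqrt2),\quad (q_H,q_L)=(10,1),\quad (N_H,N_L)=(1,2).$$
With $Q=(q_H,q_L)$, the best loads are $(1,\sqrt2)$, and the profit exceeds $239.4$. With $Q=(q_H,q_H)$, the best loads are $(1,0)$, and the profit is below $238.8$. With $Q_1=q_L$, the revenue is below $145$. The first design is therefore optimal. Since $x_2^*/N_L=\sqrt2/2$ is irrational, its gap is $\Theta(\tau^{-1/2})$.

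The requester can leave this boundary cheaply. Given $x\in\mathcal X$ with $0\in\mathcal A_L$, she can raise the rewards on $\mathcal M_H$ to $(c_m+\varepsilon)x_m$. The NE loads do not change, while $B_H=\mathcal A_H$ and $B_L=\mathcal A_L$. The new instance is regular, so Theorem 3 applies.

**Observation 1.** *For these designs, any bonus $\varepsilon>0$ on the high requirement tasks gives exponential convergence at a total cost of $\varepsilon N_H$. The constants in the rate depend on $\varepsilon$.*

## VI. Conclusions and Future Work

We showed that the CHE approaches the NE exponentially fast for all homogeneous instances and all regular heterogeneous instances. In the homogeneous model, we found the best exponent in terms of the smallest share, for almost every value of that share. In the two-type model, we identified a boundary on which the rate is almost everywhere $\Theta(\tau^{-1/2})$.

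We have not determined the exact exponent of each individual instance beyond those in Theorem 2. For irregular instances not covered by Theorems 1 and 4, we have only the upper bound of Proposition 1. Both questions remain open.

## Appendix

### A. Poisson Estimates

Define $\gamma(k)=f(k)/F(k)$ and $\Psi(p)=\sup_{j\ge0}\,[f(j)-pT(j)]$. The bracket tends to $0$, so $\Psi(p)\ge0$.

**Lemma 1.**

*(a) $f(k)\le\tau^{-1/2}$ for all $k$.*

*(b) $\gamma(k)$ decreases in $k$. For fixed $\theta\in(0,1)$ and $k_0=\lfloor(1-\theta)\tau\rfloor$, we have $F(k_0)\le e^{-\tau\Lambda(1-\theta)}$, and $\gamma(k_0)\to\theta$ as $\tau\to\infty$.*

*(c) $\Psi(p)\le4\tau^{-1/2}e^{-I(p)\tau}$ for $0<p\le1/2$.*

*Proof.* (a) Fourier inversion and $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ give
$$f(k)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\tau(1-\cos t)}\,dt\le\sqrt{\frac{\pi}{8\tau}}.$$

(b) The sum $1/\gamma(k)=\sum_{s=0}^kk(k-1)\cdots(k-s+1)\tau^{-s}$ increases in $k$. At $k=k_0$, its $s$-th term is at most $(1-\theta)^s$ and converges to this value. Hence $\gamma(k_0)\to\theta$. The estimate of $F(k_0)$ is the Chernoff bound.

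(c) Suppose that $f(j)>pT(j)$. The ratio
$$\frac{T(l)}{f(l)}=\sum_{s\ge0}\frac{\tau^s}{(l+1)\cdots(l+s)}$$
decreases in $l$. So $T(l+1)\le(1-p)T(l)$ for all $l\ge j$, and
$$\mu:=\sum_{l\ge j}(l-j)\frac{f(l)}{T(j)}=\sum_{s\ge1}\frac{T(j+s)}{T(j)}\le\frac{1-p}p.$$
Summing $(l-\tau)f(l)=lf(l)-(l+1)f(l+1)$ over $l\ge j$ gives $jf(j)=(j+\mu-\tau)T(j)$. Thus $pj\le j+\mu-\tau$. With $\beta=1/(1-p)$, this yields $j\ge\beta\tau-1/p$.

Let $\tilde f$ be the Poisson distribution with mean $\beta\tau$. Then
$$f(j)=e^{(\beta-1)\tau}\beta^{-j}\tilde f(j)\le\beta^{1/p}e^{-\Lambda(\beta)\tau}\tilde f(j).$$
The claim follows from (a) and $\beta^{1/p}\le4$. ∎

### B. Proof of Theorem 1

First, every level chooses within $\mathcal A$. This is trivial if $0\in\mathcal A$. Otherwise, we use the induction from [1]. Level 0 participates. If levels $0,\dots,k$ participate, then $D_{\mathcal M}(k)=0$, so some task has $g_m(k)\ge0$. Its payoff is nonnegative, so level $k+1$ participates. Consequently $D_{\mathcal A}(k)=0$ for all $k$, which settles the case $|\mathcal A|=1$.

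Next, for $m\in\mathcal A$ and with $D(-1)=0$, we claim that
$$a_m(k+1)>0\ \Longrightarrow\ D_m(k)\le0.\tag{1}$$
If $D_m(k)>0$, then some $l\in\mathcal A$ has $D_l(k)<0$, so $g_m(k)\le0\le g_l(k)$. At least one of $m,l$ is a task, so one of these inequalities is strict. Both options have the same payoff at $x^*$. Hence $l$ is strictly better than $m$, which proves (1).

Now fix $m\in\mathcal A$ and $k$. If no level up to $k$ chooses $m$, then $D_m(k)\le0$. Otherwise, let $j\le k$ be the last level that does. By (1),
$$D_m(k)\le Nf(j)-x_m^*\sum_{l=j}^kf(l)\le N\Psi(p)+NT(k+1).$$
Thus $D_m(\infty)\le N\Psi(p)$ for all $m\in\mathcal A$. These numbers sum to zero and $|\mathcal A|\le M+1$, so $|D_m(\infty)|\le MN\Psi(p)$. Lemma 1(c) completes the proof. ∎

### C. Proof of Theorem 2

Theorem 1 gives the upper bound on $\Delta(\tau)$. We prove the lower bound in four steps.

**Step 1: Reduction to a scalar recursion.** Let $m_0$ be the removed option, and put $b(k)=a_{m_0}(k)/N$. Then $b(0)\in\{0,1/M\}$. Define
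$$D(k;p)=\sum_{j\le k}f(j)\,(b(j)-p)=D_{m_0}(k)/N.$$
By symmetry, the other options in $\mathcal A$ have equal loads at every level. So (1) gives $b(k+1)=1$ if $D(k;p)<0$, and $b(k+1)=0$ if $D(k;p)>0$. Also, $\Delta(\tau)\ge N|D(\infty;p)|/M$.

A first tie $D(k;p)=0$ determines $p$ from $\tau$, $b(0)$, and a finite binary string. For integer $\tau$, ties therefore affect only countably many $p$. We put these values, and $1/2$, into $\mathcal Z$, and we set $b(k+1)=0$ at a tie. Since $b(0)$ has countably many possible values, we may fix it.

A *$k$-cell* is a maximal set of values of $p$ that share the same $b(1),\dots,b(k)$. On a $k$-cell, $D(k;\cdot)$ is affine with slope $-F(k)$. By induction, cells are intervals.

Fix $p_0\in(0,1/2)$ and $\varepsilon>0$. Put
$$t_1=\frac1{1-p_0}+\varepsilon,\qquad r=\frac1{t_1},\qquad K=\lceil t_1\tau\rceil,\qquad K'=\lfloor(t_1+\varepsilon)\tau\rfloor.$$
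Since $p_0<1-r$, we can choose $\delta>0$ and an open interval $U\subset(0,1/2)$ around $p_0$ on which $p/(1-r)\le1-2\delta$ and $1/(1-p)>t_1-2\varepsilon$. Below, $\tau$ is large enough that $K\le K'$ and $F(K)\ge1/2$.

**Step 2: Few values of $p$ avoid a permanent overshoot.** For $k\ge K$, we have $f(k+1)\le rf(k)$, and hence $T(k+1)\le f(k+1)/(1-r)$. Put $A=\delta+1/(1-r)$, and let $p\in U$.

- If $|D(k;p)|>Af(k+1)$, then $|D(\infty;p)|\ge|D(k;p)|-T(k+1)\ge\delta f(k+1)$.
- If $-\delta f(k+1)\le D(k;p)<0$, then $b(k+1)=1$, and $D(\infty;p)\ge(1-\delta)f(k+1)-pT(k+1)\ge\delta f(k+1)$.

So every $p$ in $X_\tau=\{p\in U:|D(\infty;p)|<\delta f(K'+1)\}$ satisfies
$$D(k;p)/f(k+1)\in[-A,-\delta)\cup[0,A]\tag{2}$$
for all $K\le k\le K'$.

Let $\mathcal J_K$ consist of the nonempty intersections of $K$-cells with $U$. To obtain $\mathcal J_{k+1}$, delete from each interval of $\mathcal J_k$ the points that violate (2). Each interval leaves at most two pieces, and each piece lies in one $(k+1)$-cell. Let $n_k$ be the number of intervals in $\mathcal J_k$, let $\ell_k$ be their total length, and put
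$$W_k=\ell_k+\delta f(k+1)\,n_k.$$

An interval that leaves two pieces loses the whole gap between them, whose length is $\delta f(k+1)/F(k)\ge\delta f(k+1)$. Hence
$$\ell_{k+1}+\delta f(k+1)\,n_{k+1}\le W_k.$$
Each piece has length at most $Af(k+1)/F(k)$, so $\ell_{k+1}\le2Af(k+1)n_{k+1}$. Combining these inequalities with $f(k+2)\le rf(k+1)$ gives
$$W_{k+1}\le\vartheta W_k,\qquad\vartheta=\frac{2A+r\delta}{2A+\delta}<1.$$
The measure of $X_\tau$ therefore satisfies
$$|X_\tau|\le\vartheta^{\varepsilon\tau-1}W_K.\tag{3}$$
The constant $\vartheta$ does not change if we shrink $U$.

**Step 3: Counting cells.** Choose $\zeta>0$ with $2^\zeta\vartheta^\varepsilon<1$, and an integer $n>3t_1/\zeta$. Consider the finitely many functions
$$t\mapsto\sum_{s=1}^q(b_s-p_0)\,t^{-s},\qquad1\le q\le n,\quad b_s\in\{0,1\}.$$
Each has finitely many positive zeros. Choose a finite union of closed intervals $Y\subset(0,t_1]$ that avoids these zeros and whose complement in $[0,t_1]$ has length below $\zeta/3$. On $Y$, all these functions have modulus at least $2\eta$, for some $\eta>0$.

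Uniformly for $j/\tau\in Y$ and $s\le n$, we have $f(j+s)/f(j)-(j/\tau)^{-s}\to0$. After shrinking $U$ and taking $\tau$ large, it follows that
$$\Big|\sum_{s=1}^qf(j+s)(b_s-p)\Big|>\eta f(j)\tag{4}$$
for all $j/\tau\in Y$, $p\in U$, $1\le q\le n$, and bits $b_s$.

Partition $U$ into at most $1+1/(\eta f(K))$ intervals of length at most $\eta\gamma(K)$, and fix one of them. Its nonempty intersections with the $j$-cells, for $0\le j\le K$, form a binary tree. If a node at depth $j$ has two children, then it contains a zero of $D(j;\cdot)$.

Suppose that a node at depth $j$, with $j/\tau\in Y$, branches, and that so does a descendant at depth $j'\in(j,j+n]$. Let $p_1$ and $p_2$ be the corresponding zeros. Both lie in the first node, so Lemma 1(b) gives
$$|D(j';p_2)-D(j;p_2)|=|D(j;p_2)|=F(j)\,|p_1-p_2|\le\eta F(j)\gamma(K)\le\eta f(j).$$
This contradicts (4).

Each path from the root thus has at most $K/n+1$ branchings with $j/\tau\in Y$, and at most $\zeta\tau/3+O(1)$ other branchings. For large $\tau$, the total is at most $\zeta\tau$, so the tree has at most $2^{\zeta\tau}$ leaves. Therefore
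$$n_K\le2^{\zeta\tau}\Big(1+\frac1{\eta f(K)}\Big),\qquad W_K=O(2^{\zeta\tau}).$$

**Step 4: Conclusion.** By (3) and the choice of $\zeta$, the measures $|X_\tau|$ are summable over $\tau\in\mathbb N$. By the Borel–Cantelli lemma, almost every $p\in U$ satisfies $|D(\infty;p)|\ge\delta f(K'+1)$ for all large integers $\tau$. Stirling's formula then gives
$$\liminf_{\tau\to\infty,\ \tau\in\mathbb N}\frac1\tau\ln|D(\infty;p)|\ge-\Lambda(t_1+\varepsilon)\ge-\Lambda\Big(\frac1{1-p}+3\varepsilon\Big).$$
For each $\varepsilon$, countably many such intervals $U$ cover $(0,1/2)$. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

### D. Proof of Proposition 1

Fix a level $k$, and write $g=g(k)$ and $d=x(k)-x^*$. We need two lemmas.

**Lemma 2.** *If $S\subseteq\mathcal O$ and $g_m<g_l$ for all $m\in S$ and $l\notin S$, then $a_S(k+1)\le x_S^*$.*

*Proof.* Suppose that type $i$ has an option $l\in B_i\setminus S$. Its payoff is $\lambda_i+g_l$, while any available $m\in S$ pays at most $\lambda_i+g_m<\lambda_i+g_l$. So only types with $B_i\subseteq S$ choose within $S$. At an NE, these types lie entirely in $S$. ∎

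**Lemma 3.** *Let $\sigma\in\{-1,1\}$, and let $m$ be a task with $\sigma d_m>0$. Then $\sigma g_m<0$. Moreover, $\sigma g_m<\sigma g_l$ for every task $l$ with $\sigma d_m>L\sigma d_l$.*

*Proof.* We have $g_m=-R_md_m/(x_m^*x_m(k))$. This gives the first claim, and also the second if $\sigma d_l\le0$. Otherwise, $|d_l|<|d_m|/L\le N/L\le x_l^*/2$. Hence
$$|g_l|\le\frac{2R_l|d_l|}{(x_l^*)^2}<\frac{R_m|d_m|}{Nx_m^*}\le|g_m|.\qquad∎$$

Define $\delta_M=N$ and $\delta_s=N+L(\delta_{s+1}+N)$ for $1\le s<M$. Since $L\ge2$, we have $\delta_s\le3L\delta_{s+1}$, and so $\delta_1\le C_0$. Put $b_0=0$, $b_s=\delta_1+\dots+\delta_s$, and $\phi_k=\max_{j\le k}f(j)$. We prove by induction on $k$ that
$$\sigma D_S(k)\le b_{|S|}\,\phi_k\qquad\text{for all }S\subseteq\mathcal M,\ \sigma\in\{-1,1\}.\tag{5}$$

We always have $|a_S(j)-x_S^*|\le N$, so (5) holds at $k=0$. Assume it at $k$, write $\phi=\phi_{k+1}$, and let $|S|=s\ge1$. If $\sigma D_S(k)\le(b_s-N)\phi$, then (5) at $k+1$ is immediate.

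Otherwise, apply the induction hypothesis to $S\setminus\{m\}$ and $S\cup\{l\}$. For all $m\in S$ and $l\in\mathcal M\setminus S$, we obtain
$$\sigma D_m(k)>(\delta_s-N)\phi\ge0,\qquad\sigma D_l(k)<(\delta_{s+1}+N)\phi.$$
In particular, $\sigma d_m>L\sigma d_l$. By Lemma 3, $\sigma g_m<\sigma g_l$ for all $m\in S$ and all $l\in\mathcal O\setminus S$.

Apply Lemma 2 to $S$ if $\sigma=1$, and to $\mathcal O\setminus S$ if $\sigma=-1$. In both cases, $\sigma(a_S(k+1)-x_S^*)\le0$. Thus $\sigma D_S(k+1)\le\sigma D_S(k)$, which proves (5).

Taking $|S|=1$ and using Lemma 1(a) gives the proposition. ∎

### E. Proof of Theorem 3

Let $P$ be the polytope of load vectors obtained when each type $i$ chooses within $B_i$, and let $V=\operatorname{span}(P-x^*)$. The polytope $P$ is a linear image of a product of simplices, and linear maps take relative interiors onto relative interiors. Hence the instance is regular if and only if $x^*$ lies in the relative interior of $P$.

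**Part (a).** On the space $\{z:z_{\mathcal O}=0\}$, use the inner product
$$\langle z,w\rangle=\sum_{m\in\mathcal M}\kappa_mz_mw_m,\qquad\kappa_m=\frac{R_m}{(x_m^*)^2}.$$
Choose $\rho>0$ such that $x^*+v\in P$ for all $v\in V$ with $\|v\|\le\rho$. Choose $G\ge\max\{1,\rho\}$ such that $\|x-x^*\|\le G$ for every load vector $x$.

Write $d=x(k)-x^*$. By continuity and Taylor's theorem, there is $\varepsilon>0$ such that $\|d\|\le\varepsilon$ has two consequences. First, the best responses of each type $i$ to $x(k)$ lie in $B_i$. Second,
$$\Big|\sum_mg_m(k)w_m+\langle d,w\rangle\Big|\le\frac\rho4\|d\|\qquad\text{whenever }\|w\|\le2G.\tag{6}$$

Let $k_0=\lfloor(1-\theta)\tau\rfloor$. The function $f$ is nondecreasing up to $\lfloor\tau\rfloor$, where it attains its maximum. So Lemma 1(b) gives $\phi_k/F(k)\le\gamma(k_0)$ for all $k\ge k_0$. By Proposition 1 and Lemma 1(b), we can fix $\theta>0$ so small that, for all large $\tau$,
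$$\|x(k)-x^*\|\le\varepsilon\qquad\text{for all }k\ge k_0.$$
For these $k$, the vector $a(k+1)$ lies in $P$ and maximizes $a\mapsto\sum_mg_m(k)a_m$ over $P$.

Put $v(k)=D(k)-D(k_0)\in V$ and $\eta=\|D(k_0)\|\le\varepsilon F(k_0)$. Fix $k\ge k_0$, and write $v=v(k)$ and $u=a(k+1)-x^*$. Suppose that $v\ne0$, and let $w=u+\rho v/\|v\|$. Since $x^*-\rho v/\|v\|\in P$, we have $\sum_mg_m(k)w_m\ge0$. Multiplying (6) by $F(k)$ gives $\langle D(k),w\rangle\le\frac\rho4\|D(k)\|$. Substituting $D(k)=v+D(k_0)$ yields
$$\langle v,u\rangle\le-\tfrac34\rho\|v\|+3G\eta.\tag{7}$$

Let $A=12G^2/\rho$. Call level $k+1$ a *reset* if $\|v\|<A(\eta+f(k+1))$. At a reset,
$$\|v(k+1)\|\le A\eta+(A+G)f(k+1).$$
At any other level, (7) gives
$$\|v(k+1)\|^2\le\|v\|^2+f(k+1)\Big(-\tfrac32\rho\|v\|+6G\eta+G^2f(k+1)\Big)\le\|v\|^2-\rho f(k+1)\|v\|,$$
and hence $\|v(k+1)\|\le\|v\|-\frac\rho2f(k+1)$.

Level $k_0+1$ is a reset. For $k>k_0$, let $j\le k$ be the last reset. Put $A'=A+G+\rho/2$ and $p'=\rho/(2A')\le1/2$. Then
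$$\|v(k)\|\le A\eta+A'\Big[f(j)-p'\sum_{l=j}^kf(l)\Big]\le A\eta+A'\Psi(p')+A'T(k+1).$$
Letting $k\to\infty$, we obtain
$$\|D(\infty)\|\le(A+1)\varepsilon F(k_0)+A'\Psi(p').$$
By Lemma 1, this proves (a) for large $\tau$, with $b=\min\{\Lambda(1-\theta),I(p')\}$. Since $\Delta(\tau)\le N$, enlarging $C$ covers all $\tau>0$.

**Part (b).** There are finitely many possible tuples $(B_i)$. Fix one. It determines $P$ and $V$, and we let $r=\dim V$. The space $V$ is spanned by the vectors $e_m-e_l$ with $m,l$ in a common $B_i$.

Put $\xi_m=R_m/x_m^*$ for tasks, and $\xi_0=c_{i,0}=0$. Then
$$\xi_m-\xi_l=c_{i,m}-c_{i,l}\qquad(m,l\in B_i).$$
These equations have rank $r$. The equation $\xi_0=0$ is independent of them, because $e_0\notin V$. So $\xi$ lies in a fixed affine space of dimension $M-r$.

If the instance is irregular, then $r\ge1$ and $x^*$ lies in one of the finitely many facets of $P$, each of dimension $r-1$. Since $R_m=\xi_mx_m^*$, the irregular rewards lie in finitely many polynomial images of $\mathbb R^{M-1}$. These images are null sets in $\mathbb R^M$. ∎

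### F. Proof of Theorem 4

The upper bounds follow from Proposition 1. For the lower bounds, designate one option in each $\mathcal A_i$, and impose two conditions on $x$.

**(G1)** The number $1$ and the numbers $x_m/N_i$, over $i\in\{H,L\}$ and all undesignated $m\in\mathcal A_i$, are linearly independent over $\mathbb Q$.

**(G2)** For all distinct tasks $m,l$ in the same $\mathcal A_i$, all positive rationals $\alpha,\alpha'$, and all positive integers $q$,
$$(c_m+\lambda)\Big(\frac{\alpha N_i}{x_m}-q\Big)\ne(c_l+\lambda)\Big(\frac{\alpha'N_i}{x_l}-q\Big).$$

Condition (G1) excludes countably many hyperplanes. In (G2), the difference of the two sides is a rational function on $\mathcal X$. It is not identically zero, as we see by letting $x_m\to0$ with $x_l$ bounded away from $0$. So both conditions hold almost everywhere. For $M=2$, condition (G2) is void and (G1) is the stated irrationality condition.

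Define
$$\Sigma(k)=-D_{\mathcal M_H}(k)+\mathbf 1\{0\notin\mathcal A_L\}\,D_0(k).$$
Both terms are nonnegative and nondecreasing in $k$, because $a_{\mathcal M_H}(k)\le N_H=x_{\mathcal M_H}$, and because $x_0=0$ when $0\notin\mathcal A_L$. We have $\Sigma(\infty)\le2M\Delta(\tau)$, and $\Sigma(\infty)$ is the shortfall when $0\in\mathcal A_L$. It therefore suffices to prove that $\liminf_{\tau\to\infty}\sqrt\tau\,\Sigma(\infty)>0$. Suppose instead that $\sqrt\tau\,\Sigma(\infty)\to0$ along a sequence $\tau\to\infty$.

**Step 1: A limiting recursion.** Put $k_\tau=\lfloor\tau\rfloor$ and $\phi=f(k_\tau)\sim(2\pi\tau)^{-1/2}$. For each fixed $j\ge0$, we have $f(k_\tau+j)/\phi\to1$ and $F(k_\tau+j)\to1/2$. By Proposition 1, the vectors $D(k_\tau+j)/\phi$ are uniformly bounded. Moreover, each level has only finitely many possible choices.

Pass to a diagonal subsequence along which, for each $j$, the vector $D(k_\tau+j)/\phi$ converges to some $z(j)$, and the choices of level $k_\tau+j$ are eventually constant. We call these the choices at *step $j$*, and we denote their load vector by $\bar a(j)$. Then $z(j)$ is bounded in $j$, and
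$$z(j+1)=z(j)+\bar a(j+1)-x.$$

Since $\Sigma(\infty)=o(\phi)$, each type $i$ chooses only within $\mathcal A_i$ at every step, and
$$z_{\mathcal A_H}(j)=z_{\mathcal A_L}(j)=0.$$
Put $\kappa_0=0$ and $\kappa_m=(c_m+\lambda)/x_m$ for tasks. Then
$$F(k_\tau+j)\,g_m(k_\tau+j)/\phi\to-\kappa_mz_m(j).$$
All options in $\mathcal A_H\cup\mathcal A_L$ have payoff $\lambda$ at $x$. So an option chosen by type $i$ at step $j+1$ minimizes $\kappa_mz_m(j)$ over $\mathcal A_i$. Type $H$ is eligible for every task, so
$$\min_{m\in\mathcal M_H}\kappa_mz_m(j)\le\min_{m\in\mathcal M_L}\kappa_mz_m(j)\qquad\text{for all }j.\tag{8}$$

As in the proof of (1), an option $m\in\mathcal A_i$ is chosen at step $j+1$ only if $z_m(j)\le0$. Thus $z_m$ decreases by $x_m$ while it is positive, and otherwise it increases by at most $N_i-x_m$. For all large $j$, it follows that
$$z_m(j)\le N_i-x_m\qquad(m\in\mathcal A_i).\tag{9}$$

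**Step 2: Splitting stops.** Suppose that two distinct tasks $m,l\in\mathcal A_i$ are both chosen at step $j+1$, and again at step $j+q+1$ with $q\ge1$. Then $\kappa_mz_m=\kappa_lz_l$ at both $j$ and $j+q$. Subtracting gives
$$\kappa_m(\alpha N_i-qx_m)=\kappa_l(\alpha'N_i-qx_l),$$
where $\alpha N_i$ and $\alpha'N_i$ are the total loads on $m$ and $l$ over steps $j+1,\dots,j+q$. Because splitting is equal, $\alpha$ and $\alpha'$ are positive rationals. This contradicts (G2).

So each pair of tasks in $\mathcal A_i$ shares at most one step. Option $0$ never shares a step with a task of the same type. Hence, from some step on, each type chooses a single option, and
$$z_m(j+1)\equiv z_m(j)-x_m\pmod{N_i}\qquad(m\in\mathcal A_i).\tag{10}$$

**Step 3: The contradiction.** Since $|\mathcal A_L|\ge2$, we can choose a vector $w$ on $\mathcal A_H\cup\mathcal A_L$ with these properties: it vanishes on $\mathcal A_H$, it sums to zero on $\mathcal A_L$, it is negative at some task of $\mathcal M_L$, and $|w_m|<x_m$ for all $m$.

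Kronecker's theorem [14] states that if $1,\omega_1,\dots,\omega_n$ are linearly independent over $\mathbb Q$, then every tail of the sequence $(j\omega_1,\dots,j\omega_n)_{j\ge1}$ is dense modulo $1$. By (G1) and (10), there is therefore a sequence $j\to\infty$ along which $z_m(j)\to w_m$ modulo $N_i$ for every undesignated $m\in\mathcal A_i$. The same holds for the designated options, because the coordinates in each $\mathcal A_i$ sum to zero.

By boundedness, we may assume that $z(j)\to w+v$ on $\mathcal A_H\cup\mathcal A_L$, where $v_m\in N_i\mathbb Z$ for $m\in\mathcal A_i$ and $v_{\mathcal A_i}=0$. By (9),
$$v_m\le N_i-x_m-w_m<N_i.$$
So every $v_m$ is nonpositive, and hence $v=0$.

Along this sequence, the left side of (8) tends to $0$, while the right side tends to $\min_{m\in\mathcal M_L}\kappa_mw_m<0$. This contradiction proves the theorem. ∎
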